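# Nesterov Acceleration over Fading Multiple Access Channels at Every Network Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $N$ edge devices with smooth convex losses send raw analog gradients over a fading multiple access channel (MAC). In each slot, a parameter server (PS) receives one randomly weighted sum of the gradients, and it never learns the weights. For general losses, accelerated rates in this model were known only for large networks. Even with a common local minimizer and a noiseless receiver, the best general bound was $O((\sqrt\kappa+\kappa/N)\log(1/\varepsilon))$ slots, where $\kappa$ is the condition number. We remove the term $\kappa/N$ by changing only the computation at the PS. The new algorithm needs $O(\sqrt\kappa\log(1/\varepsilon))$ slots when $N\ge\log^2\kappa$, which is optimal, and loses at most a factor $\log\kappa$ for smaller $N$. For convex losses with a common minimizer, we determine the minimax error after $T$ slots, including receiver noise, in high dimension and for $N\ge\log^2T$. The same method accelerates the ordinary stochastic gradient oracle on interpolating finite sums. It uses $O(\sqrt{N\kappa\log\kappa}\,\log(1/\varepsilon))$ gradients, with no component indices, two-point queries or full gradients.

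## I. Introduction

A PS and $N$ wireless nodes wish to solve

$$\min_{\theta\in\mathbb R^d}F(\theta),\qquad F(\theta)=\frac1N\sum_{n=1}^Nf_n(\theta),\tag{1}$$

where only node $n$ knows the loss $f_n$. In the simplest over-the-air scheme, the nodes transmit their gradients simultaneously and do not correct the channel gains. The bandwidth per slot is then independent of $N$, but every local gradient arrives with a different random weight.

Paul, Friedman and Cohen [1] asked whether Nesterov acceleration survives this distortion. Their AGMA algorithm approaches the accelerated rates as $N\to\infty$. At finite $N$, their strongly convex bound has an error floor caused by fading. Their convex bound has a fading term proportional to $T/N$, which overtakes $1/T^2$ near $T=N^{1/3}$. Both terms remain when all local losses have a common minimizer. This case, called *interpolation*, describes models that fit the training data.

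We show that acceleration does not require a large network to average out the fading.

### A. Related work

Fading can be reduced by channel inversion [3] or by many receive antennas [4]. Learning directly from the distorted sum was studied in [2], and with momentum in [1]. Heterogeneous data are treated in [5], and limits due to additive noise in [6].

The received signal is a stochastic gradient whose variance, under interpolation, is $O(L(F-\min F)/N)$ for $L$-smooth losses. The closest results are those of Woodworth and Srebro [7] and Ilandarideva et al. [8]. From this variance bound they give $O((\sqrt\kappa+\kappa/N)\log(1/\varepsilon))$ slots, and a convex rate of $1/T^2+1/(NT)$. The unaccelerated term is necessary for minibatches from a general population [7]. An improvement must therefore use more than the variance.

Faster rates are known for least squares [9], [10], and under strong growth or gradient correlation conditions [11]–[13]. Interpolation does not give those conditions with useful constants, because large local gradients can nearly cancel. With its usual parameters, Nesterov's method can even diverge on interpolating finite sums [14].

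Accelerated variance reduction [15] handles general convex sums. It needs exact full gradients and evaluations of one component at two points, and the channel supplies neither. With hidden indices, and without assuming interpolation, Arjevani et al. [16] obtain $\tilde O((N^2+N\sqrt\kappa)\log(1/\varepsilon))$.

### B. Main Results

First, we introduce Probed AGMA (PAGMA). The nodes remain stateless and send raw gradients. The PS periodically probes one point several times, and uses the replies to build a convex penalty that absorbs later fading errors.

Second, we prove finite-sample bounds for every $N$, allowing receiver noise and imperfect interpolation. The table gives their orders in the noiseless interpolating case. Slot counts omit the factor $\log(1/\varepsilon)$.

| Setting | From the variance bound [7], [8] | PAGMA |
|---|---|---|
| Fading, strongly convex: slots | $\sqrt\kappa+\kappa/N$ | $\sqrt{\kappa(1+\log^2\kappa/N)}$ |
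| Fading, convex: error | $1/T^2+1/(NT)$ | $(1+\log^2T/N)/T^2$ |
| One random node, strongly convex: slots | $\kappa$ | $\min\{\kappa,\sqrt{N\kappa\log\kappa}\}$ |
| One random node, convex: error | $1/T$ | $\min\{1/T,\ N\log T/T^2\}$ |

Third, we give lower bounds. The first two rows are optimal once $N$ exceeds the squared logarithm. The last row is optimal within a logarithm for $T\ge N$.

The algorithm borrows estimate sequences and accelerated dual averaging [17], [18], and the negative momentum of Katyusha [15]. Regularizers built from observed gradients [19] and powers close to one [20] are familiar in online learning. The new step is to combine a reconstruction of the fading error from probes with the sign constraint that interpolation imposes on local gradients.

## II. Preliminaries

Norms are Euclidean unless marked otherwise.

**Definition 1.** For a differentiable convex function $f$, let
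$$D_f(y,z)=f(y)-f(z)-\langle\nabla f(z),y-z\rangle.$$
The function is $L$-smooth if its gradient is $L$-Lipschitz. It is $\mu$-strongly convex if $D_f(y,z)\ge\frac\mu2\|y-z\|^2$ for all $y,z$.

**Lemma 1** ([17, Section 2.1]). If $f$ is convex and $L$-smooth on $\mathbb R^d$, then
$$\frac{\|\nabla f(y)-\nabla f(z)\|^2}{2L}\le D_f(y,z)\le\frac L2\|y-z\|^2,\qquad\|\nabla f(z)\|^2\le2L(f(z)-\inf f).$$

**Lemma 2** ([21, Theorem 4.6.1]). Let $X$ be an $n\times N$ matrix with i.i.d. centered, unit-variance, sub-Gaussian entries. With probability at least $1-2e^{-t^2}$, its smallest singular value is at least $\sqrt n-C(\sqrt N+t)$. Here $C$ depends only on the law of an entry.

## III. Network Model and Problem Statement

Each $f_n$ is convex, $L$-smooth and bounded below. Fix a minimizer $\theta^*$ of $F$. As in [5], we measure heterogeneity by a number

$$\Gamma\ \ge\ F(\theta^*)-\frac1N\sum_n\inf f_n.$$

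Interpolation is the case $\Gamma=0$. The gradients need not be bounded.

In slot $k$, the PS broadcasts a point $z_k$ without error. The nodes use the analog transmission of [1]. After dividing by the mean gain, the PS has

$$v_k=\frac1N\sum_{n=1}^Nh_{n,k}\nabla f_n(z_k)+w_k,\qquad w_k\sim\mathcal N(0,\nu^2I_d).\tag{2}$$

In the notation of [1], $\nu^2=\sigma_w^2/(\mu_h^2N^2E_N)$. The gain vectors $h_k$ and noise vectors $w_k$ are mutually independent and i.i.d. over slots. The PS observes only $v_k$. We treat two gain models.

* **(F) Fading.** The $h_{n,k}$ are i.i.d. and sub-Gaussian, with mean $1$ and variance $\sigma^2>0$. This includes Rayleigh, Rician and Nakagami fading.
* **(R) Random access.** The vector $h_k$ is $N$ times a uniformly random coordinate vector. Thus one unidentified node is heard. For $\nu=0$, this is the ordinary stochastic gradient oracle.

Define $\rho$ and the overhead function $A$ by

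$$\text{(F):}\quad\rho=\frac{\sigma^2}N,\quad A(t)=1+\frac{\log^2(2t)}N;\qquad\qquad\text{(R):}\quad\rho=1,\quad A(t)=\min\{t,N\log(2t)\}.$$

In both models, $\zeta_k=h_k-\mathbf 1$ has mean zero and covariance at most $\rho NI_N$.

Throughout, $C$ denotes a constant that may change between occurrences. It depends only on the law of one gain in (F), and is absolute in (R).

## IV. The Proposed Probed AGMA (PAGMA) Algorithm

Three observations lead to the algorithm.

1. At a fixed point $a$, the fading error lies in the span of the $N$ local gradients. Repeated probes at $a$ expose this span.
2. Under interpolation, all the numbers $\langle\nabla f_n(a),a-\theta^*\rangle$ are nonnegative. They cannot cancel, even when the gradients do. Hence a penalty on movement along the probed signals is small at $\theta^*$.
3. A weak pull toward an earlier iterate keeps the local gradients close to the probed ones for long enough to pay for the probes.

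**Parameters.** PAGMA runs in stages. The length $K\ge256$ of a stage is a power of two. Set

$$\alpha=128/K,\qquad\ell=2\log_2K.$$

The PS takes $m$ probes at a time and divides them into groups of size $q$. The penalty has weight $\gamma$.

| Model | $m$ is the least power of two that is at least | $q$ | $\gamma$ |
|---|---|---|---|
| (F) | $C_0(N+\ell^2)$ | $m$ | $\sqrt m/(64\sqrt{1+\sigma^2})$ |
| (R) | $C_0N\ell$ | $1$ | $1/64$ |

The constant $C_0$ is fixed in Lemma 4. We also take it large enough that $m\ge\max\{8,N,1+\rho\}$. In both models, $\gamma\le\sqrt q/64$. Put

$$\Lambda_K=1+\rho\min\{K,m\},\qquad\text{so that}\qquad\Lambda_K\le CA(K).$$

By default, a stage is *probing* if $K\ge32m$, and *plain* otherwise. Set $\tau=1/m$ in a probing stage and $\tau=0$ in a plain stage.

**The penalty.** Let $M\in\mathbb R^{d\times m}$ contain the signals received in $m$ probes at $a$. Let $M_j$ be its $j$th group of $q$ columns. Define $U=\|M\|_F^2/L$ and

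$$\psi(y)=\Big(1-\frac1\ell\Big)U\Big(\frac{\|y\|}U\Big)^{\ell/(\ell-1)},\qquad\Psi(\theta)=\gamma\sum_{j=1}^{m/q}\psi\big(M_j^\top(\theta-a)\big).\tag{3}$$

If $U=0$, set $\Psi=0$.

**Algorithm 1: One stage of PAGMA.**

*Input:* a closed convex set $\Theta\ni\theta^*$, a start $x\in\Theta$, a center $o$, a length $K$, and $\lambda>0$.

Initialize $\theta_0=a=b=x$, $\Psi=0$ and $\Phi=\frac\lambda2\|\cdot-o\|^2$. For $k=0,\dots,K-1$:

1. If the stage is probing and $m$ divides $k$, begin a new *epoch*:
   * If $k>0$, draw $i$ uniformly from $\{k-m,\dots,k-1\}$ and set $(a,b)=(z_i,\theta_{i+1})$.
   * Broadcast $a$ in $m$ slots and form a new $\Psi$ by (3).
   * Set $\Phi\leftarrow\Phi+\Psi$.
2. Set $\Phi\leftarrow\Phi+\Psi/m$ and $p_k=\arg\min_\Theta\Phi$.
3. Broadcast $z_k=(1-\alpha-\tau)\theta_k+\tau b+\alpha p_k$ and receive $v_k$.
4. Set $\Phi\leftarrow\Phi+\langle v_k,\cdot\rangle$ and $p_k'=\arg\min_\Theta\Phi$.
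5. Set $\theta_{k+1}=z_k+\alpha(p_k'-p_k)$.

*Output:* a point $x^+$ drawn uniformly from $z_0,\dots,z_{K-1}$.

A stage uses at most $2K$ slots. Its minimizations are explicit strongly convex problems, solved at the PS without communication.

The first stage starts from a given point $x_0$. Each later stage starts from the preceding output. We write $\hat\theta_T$ for the last output available within $T$ slots, or $x_0$ if there is none.

## V. Performance Analysis

Write $\mathcal E(\theta)=F(\theta)-F(\theta^*)$. Expectations cover the channel and the random choices of the PS.

### A. Analyzing PAGMA under a Strongly Convex Objective

**Theorem 1.** Suppose that $F$ is $\mu$-strongly convex, and let $\kappa=L/\mu$. Let $K\ge256$ be the least power of two with $K^2\ge2^{16}\kappa\Lambda_K$. Run stages of length $K$ with $\Theta=\mathbb R^d$, $o=x$ and $\lambda=\mu K/16$. Then, in either gain model and for all $N,d,T$,

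$$\mathbb E\,\mathcal E(\hat\theta_T)\le4L\|x_0-\theta^*\|^2\exp\Big(-\frac{T}{C\sqrt{\kappa A(\kappa)}}\Big)+C\min\{1,\rho\sqrt\kappa\}\,\Gamma+\frac{C\nu^2}\mu\Big(1+\frac d{\sqrt\kappa}\Big).\tag{4}$$

Appendix B contains the proof.

*1) Effect of fading.* Let $\Gamma=\nu=0$. In model (F) with $N\ge\log^2(2\kappa)$, the theorem gives $O(\sqrt\kappa\log(1/\varepsilon))$ slots. Randomized methods need this many queries even with exact gradients [22]. That lower bound applies here by taking identical nodes. In comparison, the variance bound gives this order only for $N\gtrsim\sqrt\kappa$.

*2) Effect of heterogeneity and receiver noise.* With its standard stepsize, the floor in [1] is $\rho\sqrt\kappa\,G/L+d\nu^2/(\mu\sqrt\kappa)$, where $G$ bounds the local gradient power along the trajectory. The fading floor in (4) is at most $C\Gamma$ for every $\kappa$, and vanishes under interpolation. The receiver-noise terms have the same order when $d\ge\sqrt\kappa$.

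### B. Analyzing PAGMA under a Convex Objective

**Theorem 2.** Suppose that $\|x_0-\theta^*\|\le R$. Run stages of lengths $256,512,\dots$, with $o=x_0$ and $\Theta$ the ball of radius $R$ about $x_0$. With the parameter choices in Appendix C, in either gain model and for all $N,d,T$,

$$\mathbb E\,\mathcal E(\hat\theta_T)\le C\left[\frac{A(T)LR^2}{T^2}+\min\Big\{\Gamma,\sqrt{\frac{\rho LR^2\Gamma}T}\Big\}+\nu R\Big(1+\sqrt{\frac dT}\Big)\right].\tag{5}$$

Unlike the bound obtained from [7], [8], this has no separate term $\rho LR^2/T$. In particular, for a fixed interpolating network with a noiseless receiver, the rate $\tilde O(1/T^2)$ holds at every horizon.

### C. Lower Bounds

**Theorem 3.** Consider any randomized method that observes $T$ signals of the form (2). Its worst-case expected error over instances with $\Gamma=0$ and $\|x_0-\theta^*\|\le R$ is at least:

1. $LR^2/(288T^2)$, if $d\ge768T^2$;
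2. $NLR^2/(5184T^2)$ in model (R), if $T\ge N$ and $d\ge6912T^2/N$;
3. $C^{-1}\min\{LR^2,\nu R\sqrt{d/T}\}$.

These follow from standard arguments, given in Appendix D. Combine them with Theorem 2 and the trivial bound $\mathcal E(x_0)\le LR^2/2$. For interpolating losses in model (F), with $N\ge\log^2(2T)$ and $d\ge768T^2$, the minimax error is then

$$\Theta\left(\frac{LR^2}{T^2}+\min\Big\{LR^2,\nu R\sqrt{\frac dT}\Big\}\right).$$

This is also the order for an unfaded channel. Uncorrected fading therefore costs only a constant factor in this regime.

## VI. Conclusion

Under interpolation, a PS can recover Nesterov acceleration from raw faded gradients at every network size, with at most a logarithmic loss in the number of slots. The same mechanism gives an accelerated finite-sum rate from anonymous stochastic gradients.

We have not determined whether the remaining logarithms are necessary. We also do not claim optimality of the dependence on $\Gamma>0$, or of the noise term when $d<T$. The analysis assumes independent slots, and its numerical constants are not tuned for implementation.

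## VII. Appendix

### A. Lemmas and Remarks

Write $D=D_F$, and define

$$S(z)=\langle\nabla F(z),z-\theta^*\rangle=\mathcal E(z)+D(\theta^*,z),\qquad J(z)=\frac1N[\nabla f_1(z),\dots,\nabla f_N(z)].$$

Then (2) reads $v_k=J(z_k)h_k+w_k$. Smoothness and Lemma 1 give

$$\|J(z)\|_F^2\le\frac{2L}N(\mathcal E(z)+\Gamma),\qquad\|J(y)-J(z)\|_F^2\le\frac1N\min\{2LD(y,z),L^2\|y-z\|^2\}.\tag{6}$$

By convexity,
$$\langle\nabla f_n(a),a-\theta^*\rangle\ge f_n(a)-f_n(\theta^*)\ge-(f_n(\theta^*)-\inf f_n).$$
The coordinates of $J(a)^\top(a-\theta^*)$ therefore sum to $S(a)$, and their negative parts sum to at most $\Gamma$. Hence

$$\|J(a)^\top(a-\theta^*)\|_1\le S(a)+2\Gamma.\tag{7}$$

The first lemma shows that the penalty grows almost linearly, yet has enough curvature to absorb small perturbations.

**Lemma 3.** Let $U>0$, $\ell\ge4$, and let $\psi$ be as in (3).

(a) For every $y$, we have $\psi(y)\le2\|y\|+2^{2-\ell}\|y\|^2/U$.

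(b) Let $u=y/\|y\|$, or any fixed unit vector if $y=0$. For all $y'$ and all $\|\delta\|\le1/(2\ell)$,
$$\langle\delta,y'-y\rangle-D_\psi(y',y)\le15\big(\psi(y)+2^{-\ell}U\big)\big(\|\delta\|^2+\ell\langle u,\delta\rangle^2\big).$$

*Proof.* For $t\ge0$, we have $t^{1/(\ell-1)}\le2+2^{2-\ell}t$, as is seen by comparing $t$ with $2^{\ell-1}$. Taking $t=\|y\|/U$ proves (a).

The convex conjugate of $\psi$ is $\omega(s)=U\|s\|^\ell/\ell$. Let $s=\nabla\psi(y)$. Then
$$s=\|s\|u,\qquad y=\nabla\omega(s),\qquad\psi(y)=(1-1/\ell)U\|s\|^\ell.$$
Apply Fenchel's inequality at $(y',s+\delta)$ and the corresponding equality at $(y,s)$. The left side of (b) is then at most $D_\omega(s+\delta,s)$. For some $\bar s$ between $s$ and $s+\delta$, this equals

$$\frac U2\Big[\|\bar s\|^{\ell-2}\|\delta\|^2+(\ell-2)\|\bar s\|^{\ell-4}\langle\bar s,\delta\rangle^2\Big].$$

Put $t=\max\{\|s\|,1/2\}$. Since $\|\delta\|\le t/\ell$,
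$$\|\bar s\|\le t(1+1/\ell),\qquad|\langle\bar s,\delta\rangle|\le t\big(|\langle u,\delta\rangle|+\|\delta\|/\ell\big).$$
It follows that
$$D_\omega(s+\delta,s)\le eUt^{\ell-2}\big(\|\delta\|^2+\ell\langle u,\delta\rangle^2\big).$$
Finally, $t^{-2}\le4$ and $Ut^\ell\le\frac43\psi(y)+2^{-\ell}U$. ∎

The next lemma expresses a fresh fading error as a combination of the probe gains with small coefficients. These coefficients appear only in the analysis. The PS never computes them.

**Lemma 4.** Let $C_0$ be sufficiently large and $K\ge32m$. Let $H\in\mathbb R^{N\times m}$ have independent gain vectors as columns. Let $h$ be another independent gain vector, and put $\zeta=h-\mathbf 1$. There is a measurable vector $c=c(H,h)\in\mathbb R^m$ such that, for every group $j$ and unit vector $u\in\mathbb R^q$,

(a) $\|c_j\|\le\gamma/(2\ell)$;

(b) $\mathbb E[\|c_j\|^2+\ell\langle u,c_j\rangle^2\mid H]\le\gamma^2/(15m)$ for every value of $H$;

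(c) $\mathbb E\|\zeta-Hc\|^2\le N/K^2$.

Moreover, for every $y\in\mathbb R^N$,

(d) $\gamma\sum_j\mathbb E\|H_j^\top y\|\le m\|y\|_1/64$.

*Proof for (F).* Pair the columns of $H$ and use
$$yy^\top+y'y'^\top\succeq\tfrac12(y-y')(y-y')^\top.$$
The paired differences, divided by $\sqrt2\sigma$, satisfy Lemma 2. For large $C_0$, the event
$$\mathcal A=\{HH^\top\succeq m\sigma^2I/8\}$$
thus fails with probability at most $2e^{-m/C}$.

Choose $C_2$ with $\mathbb E\exp(\zeta_1^2/C_2)\le2$. Let $\mathcal B=\{\|\zeta\|^2\le C_1(N+\ell)\}$. The inequality $t\mathbf 1_{\{t>t_0\}}\le2e^{t-t_0/2}$ gives, for large $C_1$,
$$\mathbb E[\|\zeta\|^2;\mathcal B^c]\le2C_2\,2^Ne^{-C_1(N+\ell)/(2C_2)}\le2^{-\ell-1}.$$

Set $c=H^\top(HH^\top)^{-1}\zeta$ on $\mathcal A\cap\mathcal B$, and $c=0$ elsewhere. On $\mathcal A\cap\mathcal B$ we have $Hc=\zeta$. Since $H$ and $\zeta$ are independent,
$$\mathbb E\|\zeta-Hc\|^2\le2N\sigma^2e^{-m/C}+2^{-\ell-1}.$$
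This proves (c) for large $C_0$, because $2^{-\ell}=K^{-2}$.

On $\mathcal A$, the squared operator norm of $H^\top(HH^\top)^{-1}$ is at most $8/(m\sigma^2)$. Hence
$$\|c\|^2\le\frac{8C_1(N+\ell)}{m\sigma^2},\qquad\mathbb E[\|c\|^2+\ell\langle u,c\rangle^2\mid H]\le\frac{8(N+\ell)}m.$$
Here $\gamma^2/m$ is a positive constant. Thus (a) holds if $m^2\ge C\ell^2(N+\ell)$, and (b) holds if $m\ge C(N+\ell)$. Both follow from $m\ge C_0(N+\ell^2)$.

For (d), Jensen's and Minkowski's inequalities give
$$\mathbb E\|H^\top y\|\le\sqrt{m(1+\sigma^2)}\,\|y\|_1.$$

*Proof for (R).* Let $n_i$ be the node heard in probe $i$, and let $n$ be the node selected by $h$. Let $m_r$ count the probes in which node $r$ is heard. By Chernoff's bound, all $m_r\ge m/(2N)$, except with probability at most $Ne^{-m/(8N)}$. When all counts are this large, set
$$c_i=\frac{\mathbf 1_{\{n_i=n\}}-1/N}{m_{n_i}},$$
so that $Hc=\zeta$. Otherwise set $c=0$. In all cases,
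$$|c_i|\le2N/m,\qquad\mathbb E[c_i^2\mid H]\le4N/m^2.$$
Since $m\ge C_0N\ell$, these imply (a) and (b).

The expectation in (c) is at most $N^3e^{-m/(8N)}$. This is at most $N/K^2$ for large $C_0$, since $N\le K$. Finally, $\mathbb E|\langle h,y\rangle|=\|y\|_1$ proves (d). ∎

Both upper bounds rest on the following estimate.

**Lemma 5 (one stage).**

(i) Every plain stage with $\lambda\ge\max\{32L\alpha,128\rho L\}$ satisfies
$$\mathbb ES(x^+)\le\frac{S(x)}8+\frac{2\lambda}K\|o-\theta^*\|^2+\frac{16\rho L\Gamma+8d\nu^2}\lambda.$$

(ii) Every stage that follows the default rule, with $\lambda\ge32L\alpha\Lambda_K$, satisfies
$$\mathbb ES(x^+)\le\frac{S(x)}8+\frac{2\lambda}K\|o-\theta^*\|^2+\Gamma+\frac{64d\nu^2}\lambda+\frac{d\nu^2}{LK}+B,$$
where
$$B=\sup_{y\in\Theta}\Big\{\nu\|y-\theta^*\|+\frac{2L}{K^2}\|y-\theta^*\|^2-S(y)\Big\}\ \ge0.$$

### B. Proof of Theorem 1

Steps 1–4 prove Lemma 5 and do not use strong convexity. Step 5 proves the theorem.

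In an expression indexed by $k$, the symbols $a,b,M,U,\Psi$ refer to the epoch containing $k$. All iterates lie in $\Theta$, since they are convex combinations of points of $\Theta$.

All expectations below are finite. Indeed, the penalties are nonnegative, and each minimizer has $\Phi$-value at most $\Phi(\theta^*)$. By Lemma 3(a) and induction, the iterates and the penalties at them are bounded by polynomials in the earlier gains and noises.

**Step 1: Combining the estimate functions with the descent inequality.**

Put $\Delta_k=p_k'-p_k$ and $\xi_k=v_k-\nabla F(z_k)$. Consider
$$V=\Phi(\theta^*)-\min_\Theta\Phi\ \ge0.$$
Initially, $V\le\frac\lambda2\|o-\theta^*\|^2$. The updates change $V$ as follows.

* Line 1 increases it by at most $\Psi(\theta^*)$, since $\Psi\ge0$.
* Line 2 increases it by at most $(\Psi(\theta^*)-\Psi(p_k))/m$.
* Line 4 increases it by $\langle v_k,\theta^*-p_k'\rangle-(\Phi(p_k')-\Phi(p_k))$, where $\Phi$ is the function before that update.

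The function before line 4 is the initial quadratic, plus $\Psi$, plus a convex function. Its minimizer on $\Theta$ is $p_k$. Therefore
$$\Phi(p_k')-\Phi(p_k)\ge\frac\lambda2\|\Delta_k\|^2+D_\Psi(p_k',p_k).$$
Spread the cost of line 1 over the $m$ steps of its epoch, and sum:

$$\sum_k\langle v_k,p_k'-\theta^*\rangle\le\frac\lambda2\|o-\theta^*\|^2+\sum_k\Big[\frac{2\Psi(\theta^*)-\Psi(p_k)}m-\frac\lambda2\|\Delta_k\|^2-D_\Psi(p_k',p_k)\Big].\tag{8}$$

Next, $\theta_{k+1}=(1-\alpha-\tau)\theta_k+\tau b+\alpha p_k'$. Linearizing $F$ at $z_k$ and using smoothness gives

$$\begin{aligned}\mathcal E(\theta_{k+1})\le{}&(1-\alpha-\tau)\mathcal E(\theta_k)+\tau\mathcal E(b)-\tau D(b,z_k)-\alpha D(\theta^*,z_k)\\&+\alpha\langle\nabla F(z_k),p_k'-\theta^*\rangle+\frac{L\alpha^2}2\|\Delta_k\|^2.\end{aligned}\tag{9}$$

The uniform choice of $b$ from the preceding epoch implies

$$\tau\sum_k\mathbb E\,\mathcal E(b)\le\mathcal E(x)+\tau\sum_k\mathbb E\,\mathcal E(\theta_{k+1}).\tag{10}$$

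Define
$$Q(z,\theta)=\mathcal E(\theta)+D(\theta^*,z)+\frac L\alpha\|z-\theta\|^2,\qquad Q_k=Q(z_k,\theta_{k+1}).$$
Lemma 1 gives $\mathcal E(z)\le2\mathcal E(\theta)+L\|z-\theta\|^2$. Hence

$$S(z)\le2Q(z,\theta),\qquad Q(x,x)=S(x).\tag{11}$$

Sum (9), divide by $\alpha$, and apply (8) and (10). The point $p_k$ is determined before $v_k$ is received, so $\mathbb E\langle\xi_k,p_k-\theta^*\rangle=0$. Also, $\frac\lambda2-\frac{L\alpha}2\ge\frac\lambda8+L\alpha$. We obtain

$$\sum_k\mathbb EQ_k\le\frac{2S(x)}\alpha+\frac\lambda2\|o-\theta^*\|^2+\sum_k\mathbb E\Big[X_k+\frac2m\Psi(\theta^*)-\frac\tau\alpha D(b,z_k)\Big],\tag{12}$$

where
$$X_k=-\langle\xi_k,\Delta_k\rangle-D_\Psi(p_k',p_k)-\frac{\Psi(p_k)}m-\frac\lambda8\|\Delta_k\|^2.$$

In a plain stage, $\Psi=0$ and $\tau=0$. By Young's inequality, (6) and (11),
$$\mathbb EX_k\le\frac2\lambda\mathbb E\|\xi_k\|^2\le\frac12\mathbb EQ_k+\frac{4\rho L\Gamma+2d\nu^2}\lambda.$$
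Insert this in (12) and use $\mathbb ES(x^+)\le\frac2K\sum_k\mathbb EQ_k$. This proves Lemma 5(i).

If $K<32m$, the hypothesis of (ii) gives $\lambda\ge128\rho L$. In this case, (ii) follows from (i). We now consider a probing stage, for which
$$\lambda\ge32L\alpha(1+\rho m).$$

**Step 2: Absorbing the fading error.**

Write the probe matrix as $M=J(a)H+Z$, where $Z$ contains the receiver noise. Let $c=c(H,h_k)$ be the vector from Lemma 4. Then $\xi_k=Mc+r_k$, with

$$r_k=(J(z_k)-J(a))\zeta_k+J(a)(\zeta_k-Hc)+w_k-Zc.\tag{13}$$

For each group, apply Lemma 3(b) with
$$y_j=M_j^\top(p_k-a),\qquad y_j'=M_j^\top(p_k'-a),\qquad\delta=-c_j/\gamma.$$
Lemma 4(a) permits this choice of $\delta$. Writing $u_j$ for the direction of $y_j$, we get

$$-\langle Mc,\Delta_k\rangle-D_\Psi(p_k',p_k)\le\frac{15}\gamma\sum_j\Big(\psi(y_j)+\frac U{K^2}\Big)\big(\|c_j\|^2+\ell\langle u_j,c_j\rangle^2\big).$$

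The quantities $H,U,y_j,u_j$ are determined before $h_k$ is drawn. By Lemma 4(b), the conditional expectation of the right side is at most
$$\frac{\Psi(p_k)}m+\frac\gamma q\,\frac U{K^2}.$$
If $U=0$, then $M=0$ and the same bound on the left side is immediate.

The term $\Psi(p_k)/m$ cancels its counterpart in $X_k$. This is the purpose of increasing the penalty in line 2. Since $\gamma\le q$, Young's inequality now gives

$$\mathbb EX_k\le\frac2\lambda\mathbb E\|r_k\|^2+\frac{\mathbb EU}{K^2}.\tag{14}$$

We bound the four terms of (13). The vector $\zeta_k$ is independent of $(a,b,z_k)$. By (6) and the triangle inequality through $J(b)$,
$$\mathbb E\|(J(z_k)-J(a))\zeta_k\|^2\le\rho\,\mathbb E\big[4LD(b,z_k)+2L^2\|a-b\|^2\big].$$
The point $a$ is independent of $(H,h_k)$. By (6) and Lemma 4(c),
$$\mathbb E\|J(a)(\zeta_k-Hc)\|^2\le\frac{2L}{K^2}(\mathbb ES(a)+\Gamma).$$
The matrix $Z$ is also independent of $(H,h_k)$, and Lemma 4(b) gives $\mathbb E\|c\|^2\le1$. Thus both $\mathbb E\|w_k\|^2$ and $\mathbb E\|Zc\|^2$ are at most $d\nu^2$.

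Lemma 1 and (6) also give
$$\mathbb EU\le2m(1+\rho)(\mathbb ES(a)+\Gamma)+md\nu^2/L.$$

Substitute these bounds in (14), using $\|\sum_{i=1}^4y_i\|^2\le4\sum_i\|y_i\|^2$. The resulting coefficients satisfy
$$\frac{32\rho L}\lambda\le\frac\tau\alpha,\qquad\frac{16\rho L^2}\lambda\le\frac L{16\alpha},\qquad\frac{16L}{\lambda K^2}+\frac{2m(1+\rho)}{K^2}\le\frac1{16}.$$
These use $m\ge\max\{8,1+\rho\}$ and $K\ge32m$. Consequently,

$$\mathbb E\Big[X_k-\frac\tau\alpha D(b,z_k)\Big]\le\frac{\mathbb EQ(a,b)+\mathbb ES(a)+\Gamma}{16}+\frac{16d\nu^2}\lambda+\frac{d\nu^2}{32LK}.\tag{15}$$

**Step 3: Bounding the penalty at the minimizer.**

Condition on $a$. Lemma 4(d), inequality (7), and $\gamma\le\sqrt q/64$ give
$$\gamma\sum_j\mathbb E\big[\|M_j^\top(\theta^*-a)\|\mid a\big]\le\frac m{64}\big(S(a)+2\Gamma+\nu\|a-\theta^*\|\big).$$
By the definition of $U$, we also have
$$\sum_j\|M_j^\top(\theta^*-a)\|^2\le LU\|a-\theta^*\|^2.$$
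Apply Lemma 3(a) and use $\gamma\le m/64$:

$$\begin{aligned}\frac2m\mathbb E[\Psi(\theta^*)\mid a]&\le\frac1{16}\Big(S(a)+2\Gamma+\nu\|a-\theta^*\|+\frac{2L}{K^2}\|a-\theta^*\|^2\Big)\\&\le\frac{2S(a)+2\Gamma+B}{16}.\end{aligned}\tag{16}$$

**Step 4: Summing over epochs.**

By (11), (15) and (16), each expectation in the last sum of (12) is at most
$$\frac12\mathbb EQ(a,b)+\mathcal R,\qquad\mathcal R=\frac{3\Gamma+B}{16}+\frac{16d\nu^2}\lambda+\frac{d\nu^2}{32LK}.$$
The first epoch has $(a,b)=(x,x)$. Every later pair is sampled uniformly from the preceding epoch. Therefore
$$\sum_k\mathbb EQ(a,b)\le mS(x)+\sum_k\mathbb EQ_k.$$
Inequality (12) becomes
$$\frac12\sum_k\mathbb EQ_k\le\Big(\frac2\alpha+\frac m2\Big)S(x)+\frac\lambda2\|o-\theta^*\|^2+K\mathcal R.$$
Multiply by $4/K$ and use (11). The coefficient of $S(x)$ is
$$\frac8{\alpha K}+\frac{2m}K\le\frac18.$$
This proves Lemma 5(ii).

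**Step 5: Restarting the stages.**

We first check that

$$256\sqrt\kappa\le K\le C\sqrt{\kappa A(\kappa)}.\tag{17}$$

The lower bound follows from $\Lambda_K\ge1$. For the upper bound, note that $A$ is increasing, with $A(t)\le Ct$ and $A(st)\le CsA(t)$ for $s,t\ge1$. Take a power of two $K'$ between $s\sqrt{\kappa A(\kappa)}$ and twice that number. Then $K'\le Cs\kappa$, so $\Lambda_{K'}\le CsA(\kappa)$. On the other hand, $K'^2\ge s^2\kappa A(\kappa)$. For a large constant $s$, the number $K'$ satisfies the condition defining $K$.

The choice $\lambda=\mu K/16$ satisfies the hypothesis of Lemma 5(ii). Strong convexity gives $S(y)\ge\mu\|y-\theta^*\|^2$. Hence
$$B\le\frac{\nu^2}{2\mu},\qquad\frac{2\lambda}K\|x-\theta^*\|^2\le\frac{S(x)}8.$$
It follows that

$$\mathbb ES(x^+)\le\frac{S(x)}4+\Gamma+\frac{C\nu^2}\mu\Big(1+\frac d{\sqrt\kappa}\Big).\tag{18}$$

The term $\Gamma$ can be replaced by $C\min\{1,\rho\sqrt\kappa\}\Gamma$. This is immediate in (R). In (F), there are two cases.

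* In a plain stage, Lemma 5(i) gives the coefficient $256\rho\kappa/K\le\min\{1,\rho\sqrt\kappa\}$.
* In a probing stage, $N\le K$. If $N\ge\log^2(2\kappa)$, then (17) gives $N\le C\sqrt\kappa$. For smaller $N$, this inequality holds directly. Thus $1\le C\rho\sqrt\kappa$.

At least $\lfloor T/(2K)\rfloor$ stages finish within $T$ slots. Iterate (18), and use (17), $\mathcal E\le S$ and $S(x_0)\le L\|x_0-\theta^*\|^2$. This proves (4). ∎

### C. Proof of Theorem 2

On the ball $\Theta$, we have $S\le4LR^2$. The claim is therefore immediate for $T<1024$. For larger $T$, the last completed stage has length between $T/8$ and $T$.

**Step 1: The case $\Gamma\le\rho LR^2/T$.**

Use the default rule with
$$\lambda=32L\alpha\Lambda_K+\nu\sqrt{dK}/R.$$
On $\Theta$, we have $B\le2\nu R+8LR^2/K^2$. Lemma 5(ii) gives, for every stage with $K\le T$,

$$\mathbb ES(x^+)\le\frac{S(x)}8+C\Big[\frac{A(T)LR^2}{K^2}+\Gamma+\nu R+\nu R\sqrt{\frac dK}\Big].\tag{19}$$

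Here the term $d\nu^2/(LK)$ is at most $\nu R\sqrt{d/K}$ when $\nu\sqrt{d/K}\le LR$. Otherwise (19) follows directly from $S\le4LR^2$.

Halving $K$ multiplies the bracket by at most four. When (19) is unrolled, the earlier brackets are therefore bounded by a geometric series with ratio $1/2$. If the last length is $K$, the initial point contributes at most $(128/K)^3LR^2$. This proves (5), because $\Gamma$ is the smaller term in its minimum.

**Step 2: The case $\Gamma>\rho LR^2/T$.**

Use plain stages throughout, with
$$\lambda=32L\alpha+128\rho L+\sqrt{K(\rho L\Gamma+d\nu^2)}/R.$$
Lemma 5(i) and the same summation give the usual variance-based bound
$$\mathbb ES(\hat\theta_T)\le C\Big[\frac{LR^2}{T^2}+\frac{\rho LR^2}T+\sqrt{\frac{\rho LR^2\Gamma}T}+\nu R\sqrt{\frac dT}\Big].$$
In this case, $\rho LR^2/T\le\sqrt{\rho LR^2\Gamma/T}\le\Gamma$. Thus (5) follows. ∎

### D. Proof of Theorem 3

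Take $x_0=0$. We use the following form of the classical lower bound [23, Lemma A.9, with batch size one].

For every $s\ge1$ and $r>0$, there is a distribution of convex $L$-smooth quadratics in dimension at most $768s^2$. Each has minimum value zero and a minimizer of norm $r$. Every randomized method making $s$ value and gradient queries has expected error at least $Lr^2/(288s^2)$ on this distribution.

*Part 1.* Give all nodes the same quadratic, with $s=T$ and $r=R$. One exact gradient query simulates one slot.

*Part 2.* Give each node an independent quadratic on its own block of coordinates. Take $r=R/\sqrt N$ and $s=\lceil2T/N\rceil\le3T/N$. These losses have a common minimizer of norm $R$.

Condition on the sequence of active nodes. At least half of the nodes are active at most $s$ times. For each such node, regard the other losses and the noise as internal randomness. The method is then an $s$-query method for that node's quadratic. Hence
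$$\mathbb E\,\mathcal E(\hat\theta_T)\ge\frac12\cdot\frac{LR^2}{288Ns^2}\ge\frac{NLR^2}{5184T^2}.$$

*Part 3.* Assume $\nu>0$. Let every node have the loss $\frac\mu2\|\theta-\theta^*\|^2$. Draw $\theta^*$ uniformly from $\{\pm R/\sqrt d\}^d$, and set
$$\mu=\min\Big\{L,\frac\nu{2R}\sqrt{\frac d{(1+\rho)T}}\Big\}.$$
Reveal the gains to the PS. Their average in one slot has second moment at most $1+\rho$. By the chain rule, the Kullback–Leibler divergence between the observation laws of two neighboring sign patterns is at most
$$\frac{2T(1+\rho)\mu^2R^2}{d\nu^2}\le\frac12.$$
By Pinsker's inequality, every coordinate sign is estimated incorrectly with probability at least $1/4$. The expected error is therefore at least $\mu R^2/8$. ∎
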